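# Swept Inputs for Instrumental Variables based DREM: Exact Identification of Stable Linear Systems under All Quasi-Stationary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) estimators identify a perturbed linear system exactly under the assumption that the disturbance is uncorrelated with the input. This study asks whether the input can be chosen so that the assumption holds automatically. The disturbance is only required to be quasi-stationary, i.e., to have an autocovariance. It may be unbounded and may be selected with full knowledge of the input. It is proved that a bounded uniformly continuous input is uncorrelated with all such disturbances if and only if each of its limiting time–frequency distributions is singular with respect to the time-invariant distribution with the same spectrum. The same condition is necessary and sufficient for IV based Dynamic Regressor Extension and Mixing (DREM) to converge under all such disturbances, provided that the plant is stable, coprime and has no imaginary zeros, and the disturbance-free scalar regressor stays away from zero. An explicit swept sine meets the condition. If it is swept fast enough, the known estimator identifies any prescribed compact set of stable coprime plants of known order. With a modified extension step, it identifies all of them. A closed-loop version is given for controllers whose order does not exceed that of the plant.

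## I. Introduction

An indirect adaptive controller is only as accurate as the parameter estimates it receives. Under a non-vanishing disturbance, gradient, least-squares and DREM [2] estimators generally leave a residual error. Glushchenko and Lastochkin [1] removed this error for linear plants by combining DREM with instrumental variables and an averaging filter. Their estimator, like IV methods in general [3]–[5], rests on two premises that are outside the designer's control.

**MP1.** The instrument must be independent of the disturbance. For multiharmonic signals, the input has to avoid the disturbance frequencies, which are unknown.

**MP2.** The correlation matrix of the instrument and the regressor must be nonsingular. This matrix is not symmetric and depends on the unknown plant, so a rich input does not guarantee nonsingularity.

As for **MP1**, the later estimators [6], [7] dispense with the instrument, but require sufficiently many regressor elements to be independent of the disturbance. Randomized probing [8] tolerates almost arbitrary noise if the noise is independent of the random draw. The deterministic theory [9] restricts the noise to sets defined by small correlations. As for **MP2**, nonsingularity is known to hold generically, and also under special conditions such as positive realness or a white or low-order ARMA input [3].

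In [1] it is asked which *pairs* of input and disturbance satisfy the convergence conditions. Here a different question is posed: **which inputs are suitable for all quasi-stationary disturbances at once?** The answer has three parts.

**P1)** The bounded uniformly continuous inputs that are uncorrelated with every quasi-stationary signal are characterized (Theorem 1). They are called *sweeping*.

**P2)** For a stable coprime plant without imaginary zeros, and with the disturbance-free regressor bounded away from zero, the estimator of [1] converges for every quasi-stationary disturbance exactly when the input is sweeping (Theorem 2).

**P3)** One explicit sine, swept over a bounded band, resolves both **MP1** and **MP2**. It serves a compact set of stable coprime plants with the estimator of [1] if the sweep is fast enough, and all such plants with a modified extension (Theorem 3). Theorem 4 is the closed-loop counterpart.

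The mechanism is as follows. A quasi-stationary signal has asymptotically the same spectrum on every interval $[t,(1+\varepsilon)t]$. It therefore cannot follow an input whose frequency moves on the scale of the elapsed time. If the frequency is a cosine of $\ln t$, it also has the arcsine distribution in logarithmic time, and for this distribution the IV matrix is never singular.

Several ingredients have precedents. Orthogonality of signals with mutually singular spectra goes back to [10], and its localized form belongs to the theory of Wigner measures [11]. In ergodic theory, certain chirps are known to be orthogonal to all ergodic sequences [12], and the sequences orthogonal to all uniquely ergodic systems are characterized in [13]. Those results use ergodicity of the test signal, which is not assumed here, and they admit quasi-stationary inputs, which fail here. The nonsingularity proof adapts the Bernstein–Szegő factorization [14, Sec. 2.6], whose use with complex weights is standard in Padé approximation.

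Section II states the problem, and Section III explains why conventional inputs cannot solve it. Section IV contains the results and Section V an example. Deferred proofs are in the Supplementary Material at the end.

**Notation and Definitions.** Signals are real, locally square integrable and zero for $t<0$. For an interval $I\subset[0,1]$,

$$\langle f,g\rangle_t^I=\frac1t\int_{tI}f(\tau)g(\tau)\,d\tau,\qquad g^h(\tau)=g(\tau+h).$$

The superscript is omitted if $I=[0,1]$. A signal has *finite power* if $\sup_{t\ge1}\langle g,g\rangle_t<\infty$. Also, $\hat q(\omega)=\int e^{-j\omega\tau}q(\tau)d\tau$, $\|\cdot\|$ is the spectral norm, and $\perp$ denotes mutual singularity of measures.

**Definition 1.** A signal $f$ is *quasi-stationary* ($f\in\mathrm{QS}$) if the finite limit $c_f(h)=\lim_{t\to\infty}\langle f,f^h\rangle_t$ exists for each $h\in\mathbb R$.

This is Wiener's class [15], i.e., the deterministic signal class of [4] without the boundedness requirement. It contains the multiharmonic, periodic and almost periodic signals, and almost all paths of strictly stationary processes with finite variance.

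**Definition 2.** Signals $f$ and $g$ are *uncorrelated* if $\langle f,g\rangle_t\to0$.

**Definition 3.** Let $u$ be bounded and uniformly continuous on $[0,\infty)$. A finite nonnegative measure $\mu$ on $[0,1]\times\mathbb R$ is a *limit spectrogram* of $u$ if, for some sequence $t_k\to\infty$,

$$\lim_{k\to\infty}\langle u,u^h\rangle_{t_k}^I=\int_{I\times\mathbb R}e^{j\omega h}\,d\mu(x,\omega)\quad\text{for all } I,\ h.\tag{1}$$

Its *spectrum* is $\sigma(\cdot)=\mu([0,1]\times\cdot)$. The signal $u$ is *sweeping* if $\mu\perp dx\otimes\sigma$ for each of its limit spectrograms.

Thus $\mu$ is a Wigner measure [11]. It records how the power of a long experiment is distributed over relative time $x$ and frequency $\omega$.

## II. Problem Statement

Consider the plant of known order $n$

$$y=\frac{Z(s)}{R(s)}[u+f],\qquad R=s^n+a_{n-1}s^{n-1}+\dots+a_0,\quad Z=b_{n-1}s^{n-1}+\dots+b_0,\tag{2}$$

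with unknown $\theta=[a_{n-1},\dots,a_0,b_{n-1},\dots,b_0]^\top$. Let $\lambda(s)=[s^{n-1},\dots,1]^\top$, and let $\Lambda$ be a monic Hurwitz polynomial of degree $n$. Then

$$z=\varphi^\top\theta+w,\qquad z=\frac{s^n}{\Lambda}y,\quad \varphi=\begin{bmatrix}-\frac{\lambda}{\Lambda}y\\[2pt] \frac{\lambda}{\Lambda}u\end{bmatrix},\tag{3}$$

where $w$ collects the disturbance and the initial conditions. The instrument of [1] is the regressor of a known model $Z_{iv}/R_{iv}$ of the same form as (2):

$$\zeta=\frac{V_{iv}(s)}{\Lambda R_{iv}}u,\qquad V_{iv}=\begin{bmatrix}-\lambda Z_{iv}\\ \lambda R_{iv}\end{bmatrix}.\tag{4}$$

In integral form, the sliding window and the averaging filter of [1] produce

$$Y=\mathcal A[\zeta z],\quad \Phi=\mathcal A[\zeta\varphi^\top],\qquad \mathcal A[g](t)=\frac1{F(t)}\int_0^t\dot F(\tau)\int_{\tau-T}^{\tau}g(\tau')\,d\tau'\,d\tau,\tag{5}$$

where $F=t^p+F_0$, $p\ge1$ and $F_0,T>0$. Hence $Y=\Phi\theta+W$ with $W=\mathcal A[\zeta w]$. The estimation law is

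$$\dot{\hat\theta}=-\gamma\Delta\big(\Delta\hat\theta-\mathrm{adj}\{\Phi\}Y\big),\qquad\Delta=\det\Phi,\quad\gamma>0.\tag{6}$$

**Assumption 1.** The polynomials $R$ and $R_{iv}$ are Hurwitz, and the pairs $(Z,R)$ and $(Z_{iv},R_{iv})$ are coprime.

**Goal:** to find the inputs for which

$$\tilde\theta(t)=\hat\theta(t)-\theta\to0\quad\text{for every } f\in\mathrm{QS}\text{ and all initial conditions.}\tag{7}$$

Define $V$ from $Z,R$ as in (4). Up to exponentially decaying terms, which affect none of the averages below,

$$\varphi=H(s)u+H_f(s)f,\qquad\zeta=H_{iv}(s)u,\qquad w=\frac Z\Lambda f.\tag{8}$$

Here $H=V/(\Lambda R)$, $H_{iv}=V_{iv}/(\Lambda R_{iv})$, and all the filters are stable and strictly proper. The values of $\Phi$ and $\Delta$ for $f=0$ are denoted by $\Phi_0$ and $\Delta_0$.

## III. The Overview of Independence Conditions

Convergence is proved in [1] under the condition

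$$\sup_{t\ge0}\Big\|\int_0^t\zeta(\tau)w(\tau)\,d\tau\Big\|<\infty.\tag{9}$$

For conventional inputs, some joint assumption on $u$ and $f$ is unavoidable.

**Proposition 1.** If $u\in\mathrm{QS}$, then no estimator based on $u$ and $y$ achieves (7) for both $Z/R$ and $(1+\varepsilon)Z/R$, where $\varepsilon>0$. The same holds for every bounded $u$ if QS in (7) is replaced by the class of all bounded signals.

*Proof.* With zero initial conditions, the first plant with $f=\varepsilon u$ and the second with $f=0$ have the same output. ∎

Two conclusions follow.

**C1)** Multisines, periodically repeated chirps, pseudorandom binary sequences and almost all realizations of stationary noise are unsuitable for (7).

**C2)** Some restriction on $f$ besides boundedness is necessary.

The next section shows that quasi-stationarity, which is a property of $f$ alone, is a sufficient restriction.

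## IV. Main Result

Subsection A characterizes the inputs that are uncorrelated with QS, and Subsection B transfers the criterion to the estimator. Subsection C constructs an input, Subsection D proves convergence for it, and Subsection E treats the closed loop.

### A. Inputs uncorrelated with every disturbance

**Theorem 1.** A bounded uniformly continuous signal $u$ is uncorrelated with every $f\in\mathrm{QS}$ if and only if it is sweeping.

The proof is in the Supplementary Material. For necessity, the disturbance copies a part of $u$ on a sparse sequence of long intervals. Sinusoids are added to the copy so that the total spectrum remains constant in time.

**Remark 1.** That disturbance has finite power but need not be bounded. If only bounded quasi-stationary disturbances are admitted, the sweeping condition remains sufficient, and its necessity is not claimed.

### B. Necessary and sufficient convergence condition

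First, (9) is replaced by the exact condition for $W\to0$.

**Lemma 1.** Let $g$ be locally bounded and of finite power, and let $m(t)=\frac1t\int_0^tg$. Then

$$\mathcal A[g](t)=pT\Big[m(t)-(p-1)\int_0^1x^{p-1}m(xt)\,dx\Big]+O(t^{-1/2}).\tag{10}$$

Moreover, $\mathcal A[g]$ is bounded, its derivative tends to zero, and $\mathcal A[g]\to0$ if and only if $m\to0$.

The proof is in the Supplementary Material.

**Theorem 2.** Let Assumption 1 hold, let $u$ be bounded and uniformly continuous, and let

$$\liminf_{t\to\infty}|\Delta_0(t)|>0.\tag{11}$$

1. If $u$ is sweeping, then the estimator (4)–(6) achieves (7).
2. If $u$ is not sweeping and $Z$ has no zeros on the imaginary axis, then there is $f\in\mathrm{QS}$ of arbitrarily small power such that $\tilde\theta\not\to0$, whatever the initial estimate.

*Proof.* 1) Let $q_1,q_2$ be impulse responses of stable strictly proper filters. Then

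$$\langle q_1*u,q_2*f\rangle_t=\int_0^\infty\!\!\int_0^\infty q_1(h_1)q_2(h_2)\langle u^{-h_1},f^{-h_2}\rangle_t\,dh_1dh_2 .$$

Shifts of $f$ are quasi-stationary, so the inner correlations tend to zero by Theorem 1. They are uniformly bounded for $t\ge1$, so the integral also tends to zero. By (8) and Lemma 1, $W\to0$ and $\Phi-\Phi_0\to0$. Thus $\Phi^{-1}$ is bounded for large $t$, and

$$\dot{\tilde\theta}=-\gamma\Delta^2(\tilde\theta-e),\qquad e=\Phi^{-1}W.\tag{12}$$

Since $\liminf\Delta^2>0$ and $e\to0$, it follows that $\tilde\theta\to0$.

2) The last element of the instrument is $\zeta_{2n}=u/\Lambda$. Let $q\in L_1(\mathbb R)$ have the transform $\hat q=Z(-j\omega)/|\Lambda(j\omega)|^2$. Moving the filter $Z/\Lambda$ from $f$ to $\zeta_{2n}$ gives

$$\langle\zeta_{2n},w\rangle_t=\langle q*u,f\rangle_t+o(1).$$

Indeed, the boundary term is at most a constant times $t^{-1}\int_0^t|f(\tau)|e^{-c(t-\tau)}d\tau=O(t^{-1/2})$, where $c>0$.

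If $\mu$ is a limit spectrogram of $u$, then $|\hat q|^2\mu$ is one of $q*u$, by (S1) below. As $\hat q$ has no zeros, these two measures have the same null sets, and so do their spectra. Hence $q*u$ is not sweeping. Theorem 1 and Lemma 1 now give $f\in\mathrm{QS}$ with $W\not\to0$.

Replace $f$ by $\varepsilon f$. Still $W\not\to0$, while (10) gives $\limsup\|\Phi-\Phi_0\|=O(\varepsilon)$. For small $\varepsilon$, therefore, (12) holds with $\liminf\Delta^2>0$, $e\not\to0$ and $\dot e\to0$. If $\tilde\theta\to0$, integration of (12) gives $\int_t^{t+1}\Delta^2e\,d\tau\to0$. This forces $e\to0$, a contradiction. ∎

### C. Dynamic generation of a sweeping input

Let $\Omega,\kappa>0$, and let $\rho$ be a positive even $C^1$ function on $[-\Omega,\Omega]$. The proposed signal is

$$u=\rho(\nu)\cos\beta,\qquad\dot\beta(t)=\nu(t)=\Omega\cos\big(\kappa\ln(1+t)\big).\tag{13}$$

In open loop, $\rho\equiv1$ is used.

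**Proposition 2.** The signal (13) is sweeping. If $\kappa\ln t_k\to\alpha$ modulo $2\pi$, then (1) holds with the measure, symmetric in $\omega$, that satisfies

$$\int G\,d\mu=\frac12\int_0^1\rho^2(\nu_\alpha(x))\,G(x,\nu_\alpha(x))\,dx,\qquad\nu_\alpha(x)=\Omega\cos(\alpha+\kappa\ln x),\tag{14}$$

for all bounded Borel $G$ that are even in $\omega$.

The cosine in the frequency law is chosen because of the next statement.

**Proposition 3.** Let $(Z,R)$ and $(Z_{iv},R_{iv})$ be coprime pairs. Let the real polynomials $D,D_{iv}$ have no zeros on the segment $[-j\Omega,j\Omega]$, and let $\deg D+\deg D_{iv}\le4n$. Define

$$Q(\omega)=\mathrm{Re}\,\frac{V_{iv}(-j\omega)V^\top(j\omega)}{D_{iv}(-j\omega)D(j\omega)},\qquad M=\frac1\pi\int_0^\pi Q(\Omega\cos\vartheta)\,d\vartheta .\tag{15}$$

Then $M$ is nonsingular.

Both proofs are in the Supplementary Material.

In open loop, $D=\Lambda R$ and $D_{iv}=\Lambda R_{iv}$, and the degrees add up to exactly $4n$. Under Assumption 1, the arcsine spectrum therefore gives a nonsingular IV matrix for every order, plant, instrumental model and bandwidth. No positive realness is required.

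### D. Convergence for the swept input

The filter (5) weights recent data more heavily, so it reproduces the arcsine distribution only approximately. The distribution is obtained exactly by integrating over complete passes of the sweep. Put $\tau_k=e^{\pi k/\kappa}-1$ and

$$\begin{bmatrix}\Phi(t)&Y(t)\end{bmatrix}=\int_{\tau_{k-1}}^{\tau_k}\zeta\begin{bmatrix}\varphi^\top&z\end{bmatrix}\frac{d\tau}{1+\tau},\qquad t\in[\tau_k,\tau_{k+1}),\quad k\ge1,\tag{16}$$

with zero values before $\tau_1$. This extension needs only resettable integrators and a hold. Again $Y=\Phi\theta+W$, where $W$ is the corresponding integral of $\zeta w$.

**Theorem 3.** Let Assumption 1 hold, and let $u$ be given by (13) with $\rho\equiv1$. The law (6) achieves (7) in each of the following cases.

a) The original extension (5) is used, and

$$\kappa>2\pi p\max_{|\omega|\le\Omega}\|M^{-1}Q(\omega)\|.\tag{17}$$

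b) The extension (16) is used, with any $\kappa>0$.

In both cases, if $f$ is a finite sum of sinusoids with arbitrary frequencies, then $\tilde\theta(t)=O(t^{-1/3})$.

The proof is in the Supplementary Material.

By Proposition 3, the right-hand side of (17) is finite and continuous in $\theta$. One value of $\kappa$ thus serves any given compact set of stable coprime plants. In case b), the input is chosen without any information about the plant or the disturbance.

**Remark 2.** No convergence time is uniform over the disturbances. The signal that equals $u$ up to an arbitrarily late instant and vanishes afterwards is quasi-stationary, and until that instant the ambiguity of Proposition 1 persists. Also, when (9) is known to hold, [1] gives the faster decay $W=O(1/t)$.

### E. Extension to the closed loop

Let the plant, which may now be unstable, be controlled by

$$u=\frac{1}{P_0(s)}\big[P_y(s)y+P_r(s)r\big],\qquad\deg P_y,\ \deg P_r\le\deg P_0=n_c,\tag{18}$$

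realized with $n_c$ states. Following [1], $\zeta$ is the regressor of a disturbance-free copy of this loop, with $Z_{iv}/R_{iv}$ in place of the plant. Set

$$D=P_0R-P_yZ,\qquad D_{iv}=P_0R_{iv}-P_yZ_{iv}.$$

**Theorem 4.** Assume that:

1. the pairs $(Z,R)$ and $(Z_{iv},R_{iv})$ are coprime, and $D,D_{iv}$ are Hurwitz;
2. $n_c\le n$, and $P_r(j\omega)\ne0$ for $|\omega|\le\Omega$;
3. the reference $r$ is the signal (13) with $\rho(\omega)=|\Lambda(j\omega)/P_r(j\omega)|$.

Then (7) is achieved in cases a) and b) of Theorem 3, with $Q,M$ formed from these $D,D_{iv}$.

The proof is in the Supplementary Material. Note that $\rho$ depends only on known polynomials.

## V. Analytical Example

Take the initial plant and the filters from the simulation in [1], with zero initial states:

$$Z=-2s-1,\quad R=s^2+s+2,\quad Z_{iv}=20s+100,\quad\Lambda=R_{iv}=(s+10)^2.$$

Three inputs are compared by direct calculation.

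*i) Failure due to **MP1**.* For the input $u=\sin2\pi t+\cos3t$ of [1], the disturbance $f=0.1u$ is indistinguishable from a 10% increase of the plant gain.

*ii) Failure due to **MP2**.* Let $f=0$ and $u=u_0+9\sin t+\sin3t$. The spectral lines $0,\pm1,\pm3$ have masses $u_0^2$, $81/4$ and $1/4$, respectively. Let $G_\omega$ be the mass at $\omega$ divided by $D_{iv}(-j\omega)D(j\omega)$. By the Cauchy–Binet formula, $\lim\Delta$ is a nonzero constant times

$$768^2|G_1G_3|^2+2G_0\big(48^2|G_1|^2\,\mathrm{Re}\,G_3+432^2|G_3|^2\,\mathrm{Re}\,G_1\big).$$

The integers $768$, $48$ and $432$ are the Vandermonde determinants of the four-point subsets of the spectrum. Division by $48^2|G_1G_3|^2$ gives

$$256+2G_0\,\mathrm{Re}\Big(\frac1{G_3}+\frac{81}{G_1}\Big)=256-4\cdot10^{-6}\,(457\cdot109^2-119\cdot101^2)\,u_0^2 .$$

This vanishes at a value $u_0\approx3.896$. For a multisine, $\Phi$ differs from its limit by $O(1/t)$, so $\Delta\in L_2$ at this value. Consequently,

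$$\tilde\theta(t)=\exp\Big(-\gamma\int_0^t\Delta^2d\tau\Big)\tilde\theta(0)\not\to0\quad\text{if }\tilde\theta(0)\ne0 .$$

The input is sufficiently rich of order $2n=4$. Hence the implication from richness to (11), obtained by combining Propositions 2 and 5 of [1], does not hold in general. It is not used in this study. Singular IV matrices of this kind are known in discrete time [3].

*iii) The swept input.* With (13) and (16), Theorem 3 gives $\tilde\theta\to0$ for every $f\in\mathrm{QS}$. For the disturbance $0.1(\sin2\pi t+\cos3t)$ from *i)*, the error is $O(t^{-1/3})$, even if both frequencies lie inside the swept band.

## VI. Conclusion and Further Research

For quasi-stationary disturbances, the independence assumption of IV based DREM can be replaced by a condition on the input alone. Under the premises of Theorem 2, this condition is also necessary. A sine whose frequency is a cosine of logarithmic time satisfies it and, when integrated over complete passes, gives a nonsingular limiting IV matrix for every stable coprime plant.

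It remains open whether *i)* the sweeping condition is necessary for bounded quasi-stationary disturbances, *ii)* one input can serve all stable coprime plants with the unmodified extension (5), and *iii)* the restriction $n_c\le n$ can be removed.

## Supplementary Material

### S.1. Facts from harmonic analysis

*Boundary terms.* If $g$ has finite power, the integral of $|g|$ over a subinterval of $[0,2t]$ of bounded length is $O(\sqrt t)$, by the Cauchy–Schwarz inequality.

*Existence of limit spectrograms.* The functions $(x,h)\mapsto\langle u,u^h\rangle_t^{[0,x]}$, $t\ge1$, are bounded and equicontinuous. Every sequence $t_k\to\infty$ thus has a subsequence along which they converge. The increments of the limit in $x$ are real continuous positive definite functions of $h$. By Bochner's theorem, the limit is the transform of a family of symmetric measures $\sigma_x$, which increases continuously in $x$. Then $\sigma_x((-\infty,\omega])$ is the distribution function of a measure $\mu$ that satisfies (1) and is symmetric in $\omega$.

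*Filtering.* Let $q_1,q_2$ be real $L_1$ kernels or unit impulses. By (1) and dominated convergence,

$$\langle q_1*u,(q_2*u)^h\rangle_{t_k}^I\to\int_{I\times\mathbb R}\overline{\hat q_1}\,\hat q_2\,e^{j\omega h}\,d\mu .\tag{S1}$$

For $f\in\mathrm{QS}$, subtracting two running integrals gives $\langle f^{h_1},f^{h_2}\rangle_t^I\to|I|c_f(h_2-h_1)$. So $c_f$ is measurable and positive definite. By a theorem of F. Riesz [16], such a function equals almost everywhere the Fourier transform of a finite nonnegative measure, denoted here by $\sigma_f$. For real continuous $q$ with compact support, dominated convergence yields

$$\langle q*f,q*f\rangle_t^I\to|I|\int|\hat q|^2\,d\sigma_f .\tag{S2}$$

### S.2. Proof of Theorem 1

A *mask* is a function $\chi(x,\omega)=\hat q_J(\omega)$, $x\in J$. Here $J$ runs over a finite partition of $[0,1]$ into intervals of positive length, and each $q_J$ is real, even, continuous and compactly supported. Let $\chi_tg$ be the signal equal to $q_J*g$ on $tJ$. By the Stone–Weierstrass theorem, masks are dense among the real functions even in $\omega$, in $L_2$ of any finite symmetric measure.

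**Lemma 2.** If (1) holds, $f\in\mathrm{QS}$ and $\mu\perp dx\otimes\sigma_f$, then $\langle u,f\rangle_{t_k}^I\to0$ for every $I$.

*Proof.* The kernels are even, so $\langle\chi_tu,f\rangle_t^I-\langle u,\chi_tf\rangle_t^I$ consists of finitely many boundary terms and tends to zero. Write $u=(u-\chi_tu)+\chi_tu$. Then (S1), (S2) and the Cauchy–Schwarz inequality give

$$\limsup_k|\langle u,f\rangle_{t_k}^I|\le\sqrt{c_f(0)}\,\|1-\chi\|_{L_2(\mu)}+\sup|u|\,\|\chi\|_{L_2(dx\otimes\sigma_f)}.$$

Some symmetric set carries $\mu$ and is null for $dx\otimes\sigma_f$. Approximating its indicator by masks in $L_2(\mu+dx\otimes\sigma_f)$ makes the right-hand side arbitrarily small. ∎

**Sufficiency.** Let $u$ be sweeping and $f\in\mathrm{QS}$. From any sequence of times tending to infinity, extract one that satisfies (1). Decompose $\sigma_f=\sigma'+\sigma''$ with $\sigma'\ll\sigma$ and $\sigma''\perp\sigma$. Then $\mu\perp dx\otimes\sigma'$ because $u$ is sweeping, and $\mu\perp dx\otimes\sigma''$ because $\sigma$ is the frequency marginal of $\mu$. Lemma 2 applies, so $\langle u,f\rangle_t\to0$.

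**Necessity.** Let (1) hold with $\mu$ not singular with respect to $dx\otimes\sigma$. Restrict the absolutely continuous part of $\mu$ to a set where its density is bounded. This gives $C>0$, $\delta\in(0,1)$ and a symmetric Borel set $E\subset[\delta,1]\times\mathbb R$ such that

$$\mu(E)>0,\qquad\eta:=C\,dx\otimes\sigma-1_E\,\mu\ge0 .$$

Put $c(h)=C\int e^{j\omega h}d\sigma$. A signal with autocovariance $c$ that correlates with $u$ is built in two steps.

*Step 1: one block.* Fix an integer $l\ge1$. Choose a mask $\chi$ that vanishes on its first cell $J_0=[0,\delta)$, has all other cells of length at most $1/l$, and satisfies

$$\int|\chi^2-1_E|\,d\mu\le\frac1l,\qquad\int\chi\,d\mu\ge\frac{\mu(E)}2 .$$

For each cell, choose a finite sum $v_J=\sum_iA_i\cos\omega_i\tau$ with distinct positive frequencies that are not atoms of $\sigma$. Its autocovariance is $c_J(h)=\frac12\sum_iA_i^2\cos\omega_ih$. Since $\sigma$ has countably many atoms, a discretization of $\eta$ allows one to ensure that

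$$\Big|c_J(h)-\frac1{|J|}\int_{J\times\mathbb R}e^{j\omega h}d\eta\Big|\le\frac1l,\qquad|h|\le l .$$

Let $g=g_{l,t}$ equal $q_J*u+v_J$ on $tJ$ and zero outside $[0,t]$. Then $|g|\le B_l$, where $B_l\ge1$ does not depend on $t$ and may be taken nondecreasing in $l$.

Up to boundary terms, the cross-correlations of $q_J*u$ and $v_J$ are correlations of $u$ with sinusoids of frequencies $\omega_i$. They vanish along $t_k$ by Lemma 2. Together with (S1), this gives $\langle u,g\rangle_{t_k}\to\int\chi\,d\mu$ and

$$\langle g,g^h\rangle_{t_k}^{[0,x]}\to\int_{[0,x]\times\mathbb R}e^{j\omega h}\chi^2\,d\mu+\sum_J|J\cap[0,x]|\,c_J(h).$$

By equicontinuity, the convergence is uniform for $x\in[0,1]$ and $0\le h\le l$.

The limit differs from $x\,c(h)$ by at most $(2+2c(0))/l$. Indeed, the choices of $\chi$ and $v_J$ contribute at most $1/l$ each. The cell containing $x$ contributes at most $2c(0)/l$ more, and nothing more if it is $J_0$, where $\eta=C\,dx\otimes\sigma$.

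Put $C_1=3+2c(0)$. For all large $t$ from the sequence,

$$\Big|\int_0^\tau gg^h-\tau c(h)\Big|\le\frac{C_1t}{l}\quad(0\le\tau\le t,\ 0\le h\le l),\qquad\langle u,g\rangle_t\ge\frac{\mu(E)}3.\tag{S3}$$

On $[0,\delta t)$ the signal $g$ is the fixed trigonometric polynomial $v_{J_0}$. So there is $K_l$, independent of $t$, such that

$$\Big|\int_{\tau'}^{\tau}gg^h-(\tau-\tau')c(h)\Big|\le K_l+\frac{\tau}l\qquad(0\le\tau'\le\tau\le\delta t,\ 0\le h\le l).\tag{S4}$$

*Step 2: concatenation.* All the constants $B_l,K_l$ are now fixed. Put $T_0=0$. Choose $T_l$ successively from the sequence $t_k$ so that (S3) holds for $t=T_l$ and

$$T_l\ge l\,\big[K_{l+1}+B_{l+1}^2(T_{l-1}+l)\big].$$

Define $f=g_{l,T_l}$ on $[T_{l-1},T_l)$. Fix $h\ge0$, put $d(\tau)=\int_0^\tau ff^h-\tau c(h)$, and let $l$ be large.

On $[0,T_l]$, the products $ff^h$ and $gg^h$ can differ only on $[0,T_{l-1}]\cup[T_l-h,T_l]$. There both are bounded by $B_{l+1}^2$. Hence (S3) gives

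$$|d(\tau)|\le(C_1+2)\,T_l/l,\qquad\tau\le T_l .$$

For $\tau\in[\delta T_l,T_l]$, it follows that $|d(\tau)|/\tau\le(C_1+2)/(\delta l)$. For $\tau\in[T_{l-1},\delta T_l]$, (S4) gives

$$|d(\tau)|\le|d(T_{l-1})|+K_l+\frac\tau l\le\frac{(C_1+4)\,\tau}{l-1}.$$

Thus $d(\tau)=o(\tau)$. Negative lags follow by a shift, so $f\in\mathrm{QS}$. Finally,

$$\langle u,f\rangle_{T_l}\ge\frac{\mu(E)}3-\frac{2\sup|u|}{l},$$

so $u$ and $f$ are not uncorrelated. ∎

### S.3. Proof of Lemma 1

Put $\bar g(\tau)=\int_{\tau-T}^\tau g$ and $S(t)=\int_0^t\bar g$. The boundary estimate gives $\bar g(t)=O(\sqrt t)$ and $S(t)=Ttm(t)+O(\sqrt t)$. Integration by parts yields

$$F\mathcal A[g]=pt^{p-1}S(t)-p(p-1)\int_0^t\tau^{p-2}S(\tau)\,d\tau,$$

which proves (10). Since $m$ is bounded, so is $\mathcal A[g]$, and $m\to0$ implies $\mathcal A[g]\to0$. The derivative of $\mathcal A[g]$ equals $(\dot F/F)(\bar g-\mathcal A[g])=O(t^{-1/2})$.

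Conversely, let $\mathcal A[g]\to0$. From $\dot F\bar g=\frac{d}{dt}(F\mathcal A[g])$,

$$S(t)-S(1)=\Big[\frac F{\dot F}\mathcal A[g]\Big]_1^t+\int_1^t\frac{F\ddot F}{\dot F^2}\,\mathcal A[g]\,d\tau=o(t),$$

because $F/\dot F=O(t)$ and $F\ddot F/\dot F^2=O(1)$. Hence $m\to0$. ∎

### S.4. Proof of Proposition 2

The signal is bounded and Lipschitz, and $\dot\nu=O(1/(1+\tau))$. For fixed $h$,

$$u(\tau)u(\tau+h)=\tfrac12\rho^2(\nu)\big[\cos h\nu+\cos(2\beta+h\nu)\big]+O\big(1/(1+\tau)\big).$$

The term with the second cosine has zero mean. To see this, fix $\delta>0$. The set $\{\tau\in[\delta t,t]:|\nu(\tau)|\ge\delta\}$ consists of a bounded number of intervals. On each of them, integration by parts gives a bound independent of $t$. The relative length of the rest of $[0,t]$ tends to zero with $\delta$, uniformly for large $t$.

Since $\nu(xt_k)\to\nu_\alpha(x)$ for $x>0$, the first cosine gives (14). Passing to a subsequence shows that every limit spectrogram has this form. It is carried by the set $\{|\omega|=|\nu_\alpha(x)|\}$, which contains countably many $x$ for each $\omega$. By Fubini's theorem, this set is null for $dx\otimes\sigma$. ∎

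### S.5. Proof of Proposition 3

Put $N=2n$. The imaginary part of the fraction in (15) is odd in $\omega$, so the symbol Re can be dropped in $M$. By coprimeness, $v\mapsto V^\top(s)v$ maps $\mathbb C^N$ bijectively onto the polynomials of degree less than $N$. The same holds for $V_{iv}$.

Suppose $Mv=0$. Then the function

$$\frac{X(\cos\vartheta)}{P(\cos\vartheta)},\qquad X(x)=V^\top(j\Omega x)v,\quad P(x)=D_{iv}(-j\Omega x)D(j\Omega x),$$

is orthogonal on $[0,\pi]$ to $\cos k\vartheta$ for $0\le k<N$.

Each root of $P$ lies outside $[-1,1]$, so it equals $(\xi_i+\xi_i^{-1})/2$ with $0<|\xi_i|<1$. With $\xi=e^{j\vartheta}$, the function $P(\cos\vartheta)$ is therefore a nonzero multiple of $A(\xi)A(1/\xi)$, where $A(\xi)=\prod_i(1-\xi_i\xi)$. Here $\deg A\le2N$, and the coefficient $A_{2N}$ of $\xi^{2N}$ satisfies $|A_{2N}|<1$.

By orthogonality and symmetry, the Laurent expansion near the unit circle has the form

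$$\frac{X(\cos\vartheta)}{A(\xi)A(1/\xi)}=g(\xi)+g(1/\xi),\qquad g(\xi)=\sum_{k\ge N}g_k\xi^k .$$

Consequently,

$$A(\xi)g(\xi)=\frac{X(\cos\vartheta)}{A(1/\xi)}-A(\xi)g(1/\xi).$$

The left-hand side contains only powers $\xi^k$ with $k\ge N$. The first term on the right contains only powers with $k\le N-1$, and the second only powers with $k\le N$. Hence $Ag=g_N\xi^N$, and comparison of the coefficients of $\xi^N$ gives $g_N=-A_{2N}g_N$. So $g_N=0$, and in turn $g=0$, $X=0$ and $v=0$. ∎

### S.6. Proof of Theorems 3 and 4

In closed loop, (8) holds with $r$ in place of $u$, with a stable strictly proper $H_f$, and with

$$H=\frac{P_rV}{\Lambda D},\qquad H_{iv}=\frac{P_rV_{iv}}{\Lambda D_{iv}}.$$

Thus, in both theorems, $\rho^2(\omega)\,\mathrm{Re}\{H_{iv}(-j\omega)H^\top(j\omega)\}=Q(\omega)$ and $\deg D+\deg D_{iv}\le4n$. By Proposition 3, $M$ is nonsingular.

By Proposition 2 and the first part of the proof of Theorem 2, the products $\zeta w$ and $\zeta(H_ff)^\top$ have zero mean. Their images under (5) tend to zero by Lemma 1. The same holds under (16), by integration by parts and boundedness of $(1+\tau_k)/(1+\tau_{k-1})$. Hence $W\to0$ and $\Phi-\Phi_0\to0$. In view of (12), it remains to verify (11).

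Let $m(t)$ be the mean of $\zeta\varphi^\top$ over $[0,t]$ for $f=0$. If $\kappa\ln t_k\to\alpha$ modulo $2\pi$, then (S1) and (14) give

$$x\,m(xt_k)\to\frac12\int_0^xQ(\nu_\alpha(x'))\,dx'.\tag{S5}$$

The convergence is uniform in $x$, because these functions have a common Lipschitz constant.

*Case a).* Substitute (S5) into (10), integrate by parts and put $x=e^{-\vartheta/\kappa}$. Every limit point of $\Phi_0$ then has the form

$$\Phi_\alpha=\frac{pT}2\int_0^1x^{p-1}Q(\nu_\alpha(x))\,dx=\frac T2\int_0^{2\pi}\psi(\vartheta)\,Q\big(\Omega\cos(\alpha-\vartheta)\big)\,d\vartheta,$$

where

$$\psi(\vartheta)=\frac{\varepsilon e^{-\varepsilon\vartheta}}{1-e^{-2\pi\varepsilon}},\qquad\varepsilon=\frac p\kappa .$$

The function $\psi$ is monotone, has integral one and satisfies $\psi(0)-\psi(2\pi)=\varepsilon$. Therefore $|\psi-\frac1{2\pi}|\le\varepsilon$, and (17) gives

$$\Big\|\frac2TM^{-1}\Phi_\alpha-I_{2n}\Big\|\le\frac{2\pi p}\kappa\max_{|\omega|\le\Omega}\|M^{-1}Q(\omega)\|<1 .$$

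All limit points of the bounded function $\Phi_0$ are nonsingular, which is (11).

*Case b).* Since $\kappa\ln\tau_k-\pi k\to0$ and $Q$ is even, (S5) holds along $\tau_k$ with $\alpha=0$. Integration by parts in (16) gives

$$\Phi_0\to\frac12\int_{e^{-\pi/\kappa}}^1Q(\nu_0(x))\frac{dx}x=\frac\pi{2\kappa}M,$$

so (11) holds.

*The rate in Theorem 3.* Van der Corput's lemma [17, Ch. VIII] states the following. If a smooth real phase $\phi$ satisfies $|\phi^{(i)}|\ge b>0$ on an interval, with $i\ge2$, then $|\int e^{j\phi}|\le C_ib^{-1/i}$ on that interval. With $\vartheta=\kappa\ln(1+\tau)$,

$$\beta''=-\frac{\Omega\kappa\sin\vartheta}{1+\tau},\qquad\beta'''=\frac{\Omega\kappa(\sin\vartheta-\kappa\cos\vartheta)}{(1+\tau)^2}.$$

Each pass $[\tau_{k-1},\tau_k]$ splits into a middle interval, where $|\beta''|\ge b/\tau_k$, and two end intervals, where $|\beta'''|\ge b/\tau_k^2$. The constant $b>0$ does not depend on $k$. Apply the lemma to $\phi=\omega\tau\pm\beta$ and sum over the geometrically growing passes:

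$$\int_0^tu(\tau)e^{j\omega\tau}d\tau=O(t^{2/3})\quad\text{uniformly in }\omega .$$

Stable filtering preserves this bound, so it holds for $\zeta$. If $f$ is a finite sum of sinusoids, then so is $w$, up to an exponentially decaying term. The mean of $\zeta w$ is therefore $O(t^{-1/3})$. By (10) or (16), $W=O(t^{-1/3})$, and (12) gives the same bound for $\tilde\theta$. ∎
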